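# Sharp Condition Number Exponents of Gradient Norm Regularized Newton Methods for Nonconvex-Strongly Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu proposed two gradient norm regularized second-order algorithms, GRTR and LMNegCur, for nonconvex-strongly concave minimax problems, and bounded their number of outer iterations by $\tilde{\mathcal O}(\kappa^{3/2}\rho^{1/2}\Delta\epsilon^{-3/2})$. Here $\kappa=\ell/\mu$ is the ratio of the gradient Lipschitz constant to the strong concavity modulus, $\rho$ is the Hessian Lipschitz constant, and $\Delta$ is the initial primal gap. We study how far the exponent of $\kappa$ can be lowered by changing the regularization, for $\kappa\ge16$ and sufficiently small $\epsilon$.

First, if $\Delta\ge400\mu^3/\rho^2$, no choice of the constants in these algorithms improves the exponent $3/2$. Constants aggressive enough to do so make the iterates oscillate forever on a problem with one primal and one dual variable.

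Second, we consider Newton steps on the primal function, with exact inner maximization, regularized by a convex function of the squared step length. An arbitrary fixed rule may choose this function from the current gradient norm and Hessian eigenvalues. Every such method needs $\Omega(\kappa\rho^{1/2}\Delta\epsilon^{-3/2})$ iterations to reach an iterate with small gradient, on a problem with two primal and two dual variables. The known general lower bound has exponent $3/4$. A variant of GRTR with one extra term in its coefficient attains the new bound.

Third, alternating between two rules lowers the exponent to $3/4$. Our upper bounds are for second-order stationarity and hold up to an additive logarithmic term.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}P(x),\qquad P(x):=\max_{y\in\mathbb R^m}f(x,y),\tag{1.1}$$
where $f$ is $\mu$-strongly concave in $y$ and has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. No convexity in $x$ is assumed. Such problems arise in adversarial training and robust optimization. We write $\kappa=\ell/\mu$, let $\Delta$ bound $P(x_0)-\inf P$, and set
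$$\mathcal N_p:=\kappa^{p}\rho^{1/2}\Delta\,\epsilon^{-3/2}.$$

Most second-order algorithms for (1.1) maximize over $y$ and then take a regularized Newton step on $P$. Examples are the cubic regularization methods MCN [2] and ICLM [3] and the trust-region methods of [4]. Wang and Xu [1] made the regularization proportional to the square root of the gradient norm. This gave a trust-region method (GRTR) and a Levenberg-Marquardt method with negative curvature steps (LMNegCur). All of these analyses use the Lipschitz constant $L_2=\rho(1+\kappa)^3$ of $\nabla^2P$, and the best of them give order $\mathcal N_{3/2}$ outer iterations.

The second-order oracle complexity of (1.1) for small $\epsilon$ is now known to be $\tilde\Theta(\mathcal N_{3/4})$ [5, 6]. The optimal methods work with the Moreau envelope of $P$ and solve a saddle point subproblem at every iteration. This leaves open whether the simpler methods of [1] are really slower, or only tuned with too large a constant.

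### 1.1 Contributions

The answer depends on how much of the method may be changed. Table 1 lists our results and their ranges. All of them assume $\kappa\ge16$ and count outer iterations.

We first show that retuning does not help. For any constants in GRTR, LMNegCur or MCN, there is an instance with $n=m=1$ on which the method fails to converge or needs $\Omega(\mathcal N_{3/2})$ iterations, provided $\Delta\ge400\mu^3/\rho^2$.

Our main result covers all *memoryless rules* (Definition 3.1). Such a rule may combine quadratic, cubic and trust-region regularization, with any dependence on the current gradient norm and Hessian eigenvalues. With exact inner maximization, each of them needs $\Omega(\mathcal N_1)$ iterations on an instance with $n=m=2$. A safeguarded GRTR algorithm attains this order. The exact exponent of this family is therefore $1$, strictly between the exponent $3/2$ of [1] and the general exponent $3/4$.

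Finally, we show that the main lower bound fails as soon as the rule may depend on the parity of the iteration counter.

**Table 1.** Outer iteration bounds. The lower bounds also require $\Delta\ge15\epsilon^{3/2}/\sqrt\rho$. The upper bounds omit an additive logarithm.

| Regularization | Lower bound | Upper bound |
|---|---|---|
| Square root of the gradient norm, best constants | $\Omega(\mathcal N_{3/2})$ if $\epsilon\le\ell\mu/\rho$ and $\Delta\ge400\mu^3/\rho^2$ (Theorem 2.1) | $\mathcal O(\mathcal N_{3/2})$ if $\epsilon\le\mu^2/\rho$ (Theorem 4.1) |
| Best memoryless rule | $\Omega(\mathcal N_1)$ if $\epsilon\le\ell\mu/\rho$, exact inner maximization (Theorem 3.1) | $\mathcal O(\mathcal N_1)$ if $\epsilon\le\mu^2/\rho$ (Theorem 4.1) |
| Two alternating rules | – | $\mathcal O(\mathcal N_{3/4})$ if $\epsilon\le\mu^2/(\rho\sqrt\kappa)$ (Theorem 4.2) |

Informally, the exponents arise as follows. The inner maximizer can move $\kappa$ times as fast as $x$ along a stiff direction of $P$, but only about $\sqrt\kappa$ times as fast along a flat one. A third derivative of $P$ can therefore have size $\rho\kappa^3$ (three stiff directions), $\rho\kappa^2$ (one stiff and two flat) or $\rho\kappa^{3/2}$ (three flat). These three sizes govern the three rows of the table.

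### 1.2 Related Works

Gradient norm regularization was analyzed for convex minimization in [7] and for nonconvex minimization in [8, 9]. The bounds of [8, 9], like those of [1], contain a logarithmic factor. For minimization, Zhou et al. [10] obtained a bound without it.

Cartis, Gould and Toint [11] constructed slow examples for Newton and regularized Newton methods. The construction closest to our Section 3 is the "Newton chain" of Jiang, Marumo, Jiang and Takeda [12]. It is a periodic valley in which each Newton step recreates a gradient in the stiff direction. We use the same mechanism, but must realize it as a primal function, for an arbitrary regularizer, with the gradient norm and Hessian spectrum fixed in advance. Section 2 builds on the classical fact that Newton's method can oscillate on a strongly convex function.

Two further ingredients appear in the work on optimal methods. One is the $\sqrt\kappa$ sensitivity estimate of [5, 6], which takes the form (4.3) here. The other is the coupling $-\mu(y-cx)^2$ with $c\asymp\sqrt\kappa$, used for a lower bound in [6]. The lower bounds of [5, 6] hold for general algorithms in high dimension. Ours are larger and hold in fixed dimension, but concern the iterates of the stated families.

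**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm. We write $y^*(x)=\arg\max_yf(x,y)$ and
$$H(x,y)=[\nabla^2_{xx}f-\nabla^2_{xy}f(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f](x,y).$$
The symbols $\mathcal O,\Omega,\Theta$ hide absolute constants, and a tilde also hides logarithms.

## 2 A lower bound for GRTR and LMNegCur with arbitrary constants

Every method in this paper computes $y_t\approx y^*(x_t)$, sets $g_t=\nabla_xf(x_t,y_t)$ and $H_t=H(x_t,y_t)$, and moves to $x_{t+1}=x_t+s_t$. Our lower bounds involve only iterations with $\|g_t\|>\epsilon$ and $H_t\succeq0$. At such an iteration the steps are as follows.

- **GRTR** with $\sigma\ge0$ and $r>0$: $s_t$ minimizes $g_t^\top s+\frac12s^\top(H_t+\sigma\|g_t\|^{1/2}I)s$ over $\|s\|\le r\|g_t\|^{1/2}$.
- **LMNegCur** with $M>0$: $(H_t+\sqrt{M\|g_t\|}\,I)s_t=-g_t$.
- **MCN** with $M>0$: $s_t$ minimizes $g_t^\top s+\frac12s^\top H_ts+\frac M6\|s\|^3$.

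In [1, 2], the numbers $\sigma^2$, $r^{-2}$ and $M$ are of order $L_2$. Here they may be arbitrary functions of $\ell,\mu,\rho,\Delta$ and $\epsilon$.

### 2.1 Complexity analysis

**Assumption 2.1.** We have $\kappa\ge16$, and the pair $(f,x_0)$ satisfies:

1. $f$ is twice continuously differentiable and $\mu$-strongly concave in $y$, and $\|\nabla^2f\|\le\ell$;
2. $\nabla^2f$ is $\rho$-Lipschitz continuous;
3. $P(x_0)-\inf P\le\Delta$.

In [1], each block of $\nabla^2f$ is assumed $\rho$-Lipschitz. Item 2 implies this, and follows from it with $2\rho$ in place of $\rho$.

**Definition 2.1.** $T(\epsilon)$ is the first $t$ with $\|\nabla P(x_t)\|<2\epsilon$, and is $\infty$ if there is no such iterate.

The points guaranteed in [1] for GRTR and LMNegCur have gradient norm at most $\frac{37}{36}\epsilon$, so lower bounds on $T(\epsilon)$ apply to them.

**Lemma 2.1** ([3]; Lemmas 2.1 and 2.2 in [1]). Under Assumption 2.1, $\nabla P(x)=\nabla_xf(x,y^*(x))$ and $\nabla^2P(x)=H(x,y^*(x))$. The maps $\nabla P$ and $H$ are Lipschitz continuous with constants $L_1=(1+\kappa)\ell$ and $L_H=\rho(1+\kappa)^2$.

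Throughout Sections 2 and 3 we assume
$$\kappa\ge16,\qquad\epsilon\le\ell\mu/\rho,\qquad\Delta\ge15\epsilon^{3/2}/\sqrt\rho,\tag{2.1}$$
and set $G=2\epsilon$. Then
$$\sqrt{\rho G}\le\ell\sqrt{2/\kappa},\qquad G^{3/2}/\sqrt\rho\le\Delta/5.\tag{2.2}$$

Both lower bounds use a long linear slope that eventually levels off.

**Lemma 2.2.** For each $\gamma\in(0,G]$ there is $\varphi_\gamma\in C^2(\mathbb R)$ with $\varphi_\gamma(v)=-\gamma v$ for $v\le\Delta/(2\gamma)$, such that $|\varphi_\gamma''|\le\ell/5$, $\varphi_\gamma''$ is $\rho$-Lipschitz, and $\varphi_\gamma\ge-\frac45\Delta$.

*Proof.* Let $V=\Delta/(2\gamma)$ and $U=3\sqrt{G/\rho}$. Extend $-\gamma v$ beyond $V$ by setting
$$\varphi_\gamma'(v)=-\gamma\cos^2\frac{\pi(v-V)}{2U}\ \text{ on }[V,V+U],\qquad\varphi_\gamma'(v)=0\ \text{ for }v\ge V+U.$$
Then $\varphi_\gamma''(v)=\frac{\pi\gamma}{2U}\sin\frac{\pi(v-V)}U$ on $[V,V+U]$, and it vanishes elsewhere. By (2.2), $|\varphi_\gamma''|\le\frac\pi6\sqrt{\rho G}\le\ell/5$. Its Lipschitz constant is at most $\pi^2\rho/18$. Finally, $\inf\varphi_\gamma=-\frac\Delta2-\frac{\gamma U}2\ge-\frac45\Delta$ by (2.2). ∎

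Define the step scale $\alpha$ to be $\min\{1/\sigma,r\}$ for GRTR, $M^{-1/2}$ for LMNegCur, and $(2/M)^{1/2}$ for MCN. We use the convention $1/0=\infty$.

**Lemma 2.3.** Let $n=1$, $|g_t|>\epsilon$ and $H_t\ge0$. For each of the three methods, $g_ts_t<0$ and
$$\frac{|g_t|}{H_t+\sqrt{|g_t|}/\alpha}\le|s_t|\le\min\Big\{\frac{|g_t|}{H_t},\ \alpha\sqrt{|g_t|}\Big\}.$$

*Proof.* The sign is clear. For GRTR, $|s_t|=\min\{|g_t|/(H_t+\sigma\sqrt{|g_t|}),\,r\sqrt{|g_t|}\}$, which satisfies both bounds. For LMNegCur, $|s_t|$ equals the left side. For MCN, $|g_t|=H_t|s_t|+|s_t|^2/\alpha^2$. This gives the upper bound, and then $|g_t|\le(H_t+\sqrt{|g_t|}/\alpha)|s_t|$. ∎

The next lemma shows that the choice $\alpha\asymp L_2^{-1/2}$ of [1] is, up to a constant, the largest one that guarantees convergence.

**Lemma 2.4.** Let $\Delta\ge400\mu^3/\rho^2$. There is an instance satisfying Assumption 2.1, with $n=m=1$, that has the following property. If $\alpha\ge280\,\kappa^{-3/2}\rho^{-1/2}$ and $|y_t-y^*(x_t)|\le\mu/(2\rho)$ for all $t$, then $|P'(x_t)|\ge8\ell\mu/\rho$ for all $t$.

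*Proof.* Let $q$ be the even function with $q(0)=0$ and
$$q''(Y)=\min\{5,\max\{1,|Y|-11\}\}.$$
For $Y\ge16$ we have $q''(Y)=5$ and $q'(Y)=5Y-56$. In the variables $X=\ell\rho x/(2\mu^2)$ and $Y=\rho y/\mu$, define
$$f(x,y)=\frac{\mu^3}{\rho^2}\big(XY-q(Y)\big)=\frac\ell2xy-\frac{\mu^3}{\rho^2}q\Big(\frac{\rho y}\mu\Big),$$
and start at $X_0=28$.

The entry $\nabla^2_{yy}f=-\mu q''(Y)$ lies in $[-5\mu,-\mu]$ and is $\rho$-Lipschitz. The other entries are constant, and $\|\nabla^2f\|\le\ell/2+5\mu\le\ell$. Since $q(Y)\ge Y^2/2$, we have $P(x_0)\le392\mu^3/\rho^2$, while $P(x)\ge f(x,0)=0$. So Assumption 2.1 holds.

Suppose $X_t\in[28,60]$. The maximizer is $Y^*=(X_t+56)/5>16$, so $P'(x_t)=\frac{\ell\mu}{2\rho}Y^*\ge8\ell\mu/\rho$. Also $5Y_t=X_t+56+e_t$ with $|e_t|\le5/2$. Hence $Y_t\in[16,24]$, and
$$\frac{8\ell\mu}\rho\le g_t=\frac{\ell\mu}{2\rho}Y_t\le\frac{12\ell\mu}\rho,\qquad H_t=\frac{\kappa\ell}{20},\qquad\frac{\sqrt{g_t}}\alpha\le\frac{\sqrt{12}\,\kappa\ell}{280}\le\frac{H_t}4.$$
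By Lemma 2.3, $s_t=-\theta g_t/H_t$ for some $\theta\in[\frac45,1]$. In the scaled variable this reads
$$X_{t+1}=X_t-5\theta Y_t=(1-\theta)X_t-\theta(56+e_t)\in[-58.5,-30.8].$$
Since $f(-x,-y)=f(x,y)$, the same argument applies on $[-60,-28]$. By induction, $|X_t|\in[28,60]$ for all $t$. ∎

**Theorem 2.1.** Suppose that (2.1) holds and $\Delta\ge400\mu^3/\rho^2$. Run GRTR, LMNegCur or MCN with any constants, and with any inner solver that ensures $\|y_t-y^*(x_t)\|\le\mu/(2\rho)$. There is an instance satisfying Assumption 2.1, with $n=m=1$, on which
$$T(\epsilon)>\frac{1}{1600}\,\kappa^{3/2}\rho^{1/2}\Delta\,\epsilon^{-3/2}.$$

*Proof.* If $\alpha\ge280\kappa^{-3/2}\rho^{-1/2}$, Lemma 2.4 gives $T(\epsilon)=\infty$.

Otherwise take $f(x,y)=\varphi_G(x)-\frac\mu2y^2$ and $x_0=0$, which satisfy Assumption 2.1 by Lemma 2.2. While $x_t\le\Delta/(2G)$, we have $g_t=P'(x_t)=-G$ and $H_t=0$, so $s_t\le\alpha\sqrt G$. Therefore
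$$T(\epsilon)>\frac{\Delta}{2\alpha G^{3/2}}\ge\frac{\mathcal N_{3/2}}{560\cdot2^{3/2}}\ge\frac{\mathcal N_{3/2}}{1600}.\qquad∎$$

**Remark 2.1.** The inner loops of [1] ensure $\|y_t-y^*(x_t)\|\le\sqrt{L_2\epsilon}/(24L_H)$, which is at most $\mu/(24\rho)$ under (2.1). The theorem thus covers GRTR and LMNegCur as stated there. It shows that their outer iteration bound is tight in $\kappa,\rho,\Delta$ and $\epsilon$, up to its logarithmic factor.

## 3 A lower bound for all memoryless rules

Theorem 2.1 exploits the fact that one constant sets the regularization at both small and large gradients. We now let the method choose it freely at each gradient norm.

A *penalty* is a lower semicontinuous, convex, nondecreasing function $\Psi:[0,\infty)\to[0,\infty]$ with $\Psi(0)=0$ that is finite at some positive point and is not identically zero.

**Definition 3.1.** A *memoryless rule* assigns a penalty to each gradient norm and each list of Hessian eigenvalues. The assignment need not be continuous, and may depend on $\ell,\mu,\rho,\Delta,\epsilon$. A method follows the rule if, whenever $\|g_t\|>\epsilon$ and $H_t\succeq0$, its step satisfies
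$$s_t\in\arg\min_s\ g_t^\top s+\tfrac12s^\top H_ts+\tfrac12\Psi(\|s\|^2),\tag{3.1}$$
where $\Psi$ is the penalty assigned to $\|g_t\|$ and the eigenvalues of $H_t$. Its other steps are unrestricted.

LMNegCur has $\Psi(\xi)=\sqrt{M\|g_t\|}\,\xi$, and MCN has $\Psi(\xi)=\frac M3\xi^{3/2}$. GRTR has $\Psi(\xi)=\sigma\|g_t\|^{1/2}\xi$ for $\xi\le r^2\|g_t\|$ and $\Psi(\xi)=\infty$ otherwise. The fixed-radius method of [4] is also included.

### 3.1 Complexity analysis

We build an instance on which the method sees the same gradient and Hessian at every iteration. The first lemma selects its step length.

**Lemma 3.1.** Let $\Psi$ be a penalty and $R_0>0$. There are $R,\lambda>0$ with
$$\lambda R=G\min\{1,R_0/R\}\tag{3.2}$$
such that the following holds. If $H_t\succeq0$, $\|\bar s\|=R$ and $(H_t+\lambda I)\bar s=-g_t$, then $\bar s$ is the unique solution of (3.1).

*Proof.* Let $\Gamma(\xi)=G\int_0^\xi\min\{u^{-1/2},R_0/u\}\,du$. At infinity, $\Psi$ grows at least linearly and $\Gamma$ grows logarithmically. Near zero, $\Psi$ is at most linear and $\Gamma(\xi)=2G\sqrt\xi$. Hence $\Psi-\Gamma$ attains its minimum at some $R^2>0$.

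Put $\lambda=\Gamma'(R^2)$, which gives (3.2). Since $\Psi$ is convex and $\Gamma$ is differentiable at $R^2$, minimality gives $\lambda\in\partial\Psi(R^2)$. Thus
$$\Psi(\|s\|^2)\ge\Psi(R^2)+\lambda(\|s\|^2-R^2)\quad\text{for all }s.$$
The objective in (3.1) is therefore bounded below by a strictly convex quadratic that agrees with it at $\bar s$ and is minimized at $\bar s$. ∎

Fix a memoryless rule and set
$$\Lambda=\frac{\kappa\ell}{32},\qquad R_0=\frac{48}\kappa\sqrt{\frac G\rho}.$$
By (2.2),
$$\frac G{\Lambda R_0}=\frac{2\sqrt{\rho G}}{3\ell}\le\frac1{\sqrt\kappa}\le\frac14,\qquad GR_0\le\frac35\Delta.\tag{3.3}$$
Let $\Psi$ be the penalty assigned to the gradient norm $G$ and the eigenvalues $(0,\Lambda)$. Take $R,\lambda$ from Lemma 3.1 and define $\zeta\ge0$ by
$$\zeta^2=\frac{G^2-\lambda^2R^2}{R^2(\Lambda^2+2\lambda\Lambda)}.$$
Then $\zeta\le G/(\Lambda R)$, and $\zeta=0$ if $R\le R_0$. In all cases $\zeta\le G/(\Lambda R_0)\le\frac14$. Set
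$$e=(\sqrt{1-\zeta^2},\zeta)^\top,\qquad\bar H=\Lambda ee^\top,\qquad\bar s=(0,R)^\top,\qquad\bar g=-(\bar H+\lambda I)\bar s.$$
The eigenvalues of $\bar H$ are $0$ and $\Lambda$, and
$$\|\bar g\|^2=R^2\big((\Lambda^2+2\lambda\Lambda)\zeta^2+\lambda^2\big)=G^2.$$
So the rule selects $\Psi$ when $(g_t,H_t)=(\bar g,\bar H)$, and by Lemma 3.1 the step is then $\bar s$. The slope along this step is $\gamma:=-\bar g_2=(\Lambda\zeta^2+\lambda)R\in(0,G]$. By (3.2) and (3.3),
$$\gamma R\le G^2/\Lambda+GR_0\le\tfrac54GR_0.\tag{3.4}$$

It remains to realize these data by a minimax problem. Define $\tau\in[0,1)$ and $\beta,c,\omega>0$ by
$$\frac{\tau^2}{1-\tau^2}=\frac{\kappa\zeta^2}4,\qquad\beta=\frac\ell4\sqrt{(1-\tau^2)(1-\zeta^2)},\qquad c=\frac{\sqrt\kappa}4,\qquad\omega=\frac{2\pi\lceil R/R_0\rceil}{cR}.$$
These satisfy
$$\tau\le\frac{\sqrt\kappa\,G}{2\Lambda R_0}\le\frac12,\qquad\frac{\ell^2}{32}\le\beta^2\le\frac{\ell^2}{16},\qquad\omega\ge\frac{2\pi}{cR_0}.\tag{3.5}$$
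For $x=(u,v)$ and $y=(\hat u,\hat v)$, let
$$f(x,y)=\bar g_1u+\varphi_\gamma(v)+\beta u\hat u-\mu\hat u^2-\mu(\hat v-cv)^2+\frac{2\mu\tau}{\omega^2}\sin(\omega\hat u)\sin(\omega\hat v).\tag{3.6}$$

**Lemma 3.2.** The function (3.6) with $x_0=0$ satisfies Assumption 2.1.

*Proof.* The Hessian in $y$ of the last term has the fixed eigenvectors $(1,\pm1)$, with eigenvalues $\pm2\mu\tau\cos(\omega(\hat u\pm\hat v))$. Its norm is at most $2\mu\tau\le\mu$, so $f$ is $\mu$-strongly concave in $y$. Summing the contributions of all terms,
$$\|\nabla^2f\|\le\frac\ell5+\frac\ell4+\Big(2\mu+\frac\ell8\Big)+\mu\le\ell.$$

The nonconstant part of $\nabla^2f$ is block diagonal. One block is $\varphi_\gamma''$, which is $\rho$-Lipschitz. The other has Lipschitz constant at most $2\sqrt2\mu\tau\omega$. This is zero if $R\le R_0$. If $R>R_0$, then $\omega\le4\pi/(cR_0)$, and (3.5) gives
$$2\sqrt2\,\mu\tau\omega\le\frac{512\sqrt2\,\pi G}{\kappa^2R_0^2}=\frac{512\sqrt2\,\pi}{2304}\,\rho<\rho.$$

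Since $\nabla_yf(0,0)=0$, we have $P(0)=0$. Choosing $y=(\beta u/(2\mu),cv)$ gives
$$P(x)\ge\bar g_1u+\frac{\beta^2u^2}{4\mu}+\varphi_\gamma(v)-\frac{2\mu\tau}{\omega^2}\ge-\frac{\mu G^2}{\beta^2}-\frac45\Delta-\frac{2\mu\tau}{\omega^2}.$$
By (3.3) and (3.5),
$$\frac{\mu G^2}{\beta^2}\le\frac{G^2}\Lambda\le\frac{GR_0}4,\qquad\frac{2\mu\tau}{\omega^2}\le\frac{GR_0}{2\pi^2\sqrt\kappa}\le\frac{GR_0}{12}.$$
Their sum is at most $GR_0/3\le\Delta/5$, so $P\ge-\Delta$. ∎

**Lemma 3.3.** For every integer $t$ with $0\le t\le\Delta/(2\gamma R)$,
$$P(t\bar s)=-t\gamma R,\qquad\nabla P(t\bar s)=\bar g,\qquad\nabla^2P(t\bar s)=\bar H.$$

*Proof.* Take $x=(0,tR)$ and $y=(0,ctR)$. Since $\omega ctR\in2\pi\mathbb Z$, both sines in (3.6) vanish and both cosines equal one. Hence $\nabla_yf(x,y)=0$, so $y=y^*(x)$. The function $\varphi_\gamma$ is linear up to $tR$, which gives the first two identities.

At this point,
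$$\nabla^2_{xx}f=\begin{pmatrix}0&0\\0&-2\mu c^2\end{pmatrix},\quad\nabla^2_{xy}f=\begin{pmatrix}\beta&0\\0&2\mu c\end{pmatrix},\quad(-\nabla^2_{yy}f)^{-1}=\frac1{2\mu(1-\tau^2)}\begin{pmatrix}1&\tau\\\tau&1\end{pmatrix}.$$
By Lemma 2.1,
$$\nabla^2P(x)=\frac1{2\mu(1-\tau^2)}\begin{pmatrix}\beta\\2\mu c\tau\end{pmatrix}\begin{pmatrix}\beta\\2\mu c\tau\end{pmatrix}^{\!\top}.$$
This matrix has rank one and nonnegative entries. By the definitions of $\beta$ and $\tau$, its diagonal entries are $\Lambda(1-\zeta^2)$ and $\Lambda\zeta^2$. It therefore equals $\bar H$. ∎

**Theorem 3.1.** Suppose that (2.1) holds. For every memoryless rule there is an instance satisfying Assumption 2.1, with $n=m=2$, on which any method that follows the rule with $y_t=y^*(x_t)$ has
$$T(\epsilon)>\frac1{340}\,\kappa\,\rho^{1/2}\Delta\,\epsilon^{-3/2}.$$

*Proof.* Use the instance (3.6), which is admissible by Lemma 3.2. By Lemmas 3.1 and 3.3 and induction, $x_t=t\bar s$ and $\|\nabla P(x_t)\|=2\epsilon$ for all $t\le\Delta/(2\gamma R)$. By (3.4),
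$$\frac\Delta{2\gamma R}\ge\frac{2\Delta}{5GR_0}=\frac{\mathcal N_1}{120\cdot2^{3/2}}\ge\frac{\mathcal N_1}{340}.\qquad∎$$

**Remark 3.1.** Along this trajectory, each step lowers $P$ by $-g_t^\top s_t$, which is at least the decrease predicted by the quadratic model. So the bound still holds if one adds Armijo backtracking from the unit step, or changes the rule only after a failed ratio test. It does not cover methods that also update their parameters after successful steps, such as MINIMAX-TRACE [4].

## 4 A safeguarded gradient norm regularized trust-region algorithm

Lemma 2.4 shows that a smaller coefficient fails when the gradient has size about $\ell\mu/\rho$. We protect that range with a second term. From now on $G$ denotes a variable. For $p\in[\frac34,\frac32]$ and $G>0$, let
$$\phi_p(G)=\max\Big\{12\kappa^p\sqrt{\rho G},\ \min\Big\{\frac{32\rho^2G^2}{\mu^3},\ 8\kappa\ell\Big\}\Big\}.$$
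Both $\phi_p(G)$ and $G^2/\phi_p(G)$ are nondecreasing in $G$. Moreover,
$$\phi_p(G)=12\kappa^p\sqrt{\rho G}\qquad\text{if }G\le\mu^2/\rho\ \text{ or }\ p=\tfrac32.\tag{4.1}$$
Indeed, the inner minimum is at most $32\sqrt{\rho G}$ when $G\le\mu^2/\rho$. It is always at most $(32\rho^2G^2/\mu^3)^{1/4}(8\kappa\ell)^{3/4}=2^{7/2}\kappa^{3/2}\sqrt{\rho G}$.

**Algorithm 1** (safeguarded GRTR)

- **Step 1.** Input $x_0$, $\epsilon$, an exponent $p$ and a period $k\in\{1,2\}$. Set $\eta=\epsilon/(200\kappa)$ and $t=0$.
- **Step 2.** Find $y_t$ with $\|\nabla_yf(x_t,y_t)\|\le\eta$. Compute $g_t$ and $H_t$, and set $G_t=\max\{\|g_t\|,\epsilon\}$.
- **Step 3.** If $k$ divides $t$, set $\lambda_t=\phi_p(G_t)$. Otherwise set $\lambda_t=\max\{\phi_p(G_t),2\ell\}$.
- **Step 4.** Let $s_t$ minimize $g_t^\top s+\frac12s^\top(H_t+\lambda_tI)s$ over $\|s\|\le G_t/\lambda_t$, with multiplier $\nu_t$.
- **Step 5.** If $k$ divides $t$, $\|g_t\|\le\epsilon$ and $\nu_t=0$, output $x_t$. Otherwise set $x_{t+1}=x_t+s_t$, increase $t$ by one and go to Step 2.

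Step 2 can be carried out by accelerated gradient ascent, as in [1]. For $k=1$ the algorithm follows a memoryless rule. For $k=2$ it alternates between two such rules.

### 4.1 Complexity analysis

Throughout this section, Assumption 2.1 holds and $\epsilon\le\mu^2/\rho$. By the optimality conditions for the trust-region subproblem [13, Theorem 4.1], $\nu_t\ge0$ and
$$(H_t+(\lambda_t+\nu_t)I)s_t=-g_t,\qquad H_t+(\lambda_t+\nu_t)I\succeq0,\qquad\nu_t(\|s_t\|-G_t/\lambda_t)=0.\tag{4.2}$$
Strong concavity gives $\|y_t-y^*(x_t)\|\le\eta/\mu$, and hence $\|g_t-\nabla P(x_t)\|\le\kappa\eta$.

At any point, write $B=-\nabla^2_{yy}f$ and $J=B^{-1}\nabla^2_{yx}f$. Then $\|J\|\le\kappa$ and
$$H=\nabla^2_{xx}f+J^\top BJ\succeq\mu J^\top J-\ell I.\tag{4.3}$$
We avoid the constant $L_2$ by expanding $f$ along the joint direction $(s,Js)$.

**Lemma 4.1.** Suppose $\|\nabla_yf\|\le\eta$ at both $z=(x,y)$ and $z^+=(x+s,y^+)$. Let $g=\nabla_xf$, $H$ and $J$ be evaluated at $z$, and let a superscript $+$ denote evaluation at $z^+$. Put $d=(s,Js)$ and $E=2\eta+\frac\rho2\|d\|^2$. Then
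$$P(x+s)\le P(x)+g^\top s+\tfrac12s^\top Hs+\eta\|d\|+\frac{\eta^2}\mu+\frac\rho6\|d\|^3+\frac{\rho^2}{4\mu}\|d\|^4,\tag{4.4}$$
$$\|g^+-g-Hs\|\le2\kappa\eta+\kappa\rho\|d\|^2.\tag{4.5}$$
Moreover, there are vectors $a,b$ with
$$g^+=g+Hs+a+(J^+)^\top b,\qquad\|a\|,\|b\|\le E+\frac{\rho E^2}{2\mu^2}.\tag{4.6}$$

*Proof.* We have $\nabla^2f(z)d=(Hs,0)$. Taylor's theorem gives
$$f(z+d)\le f(z)+g^\top s+\eta\|d\|+\tfrac12s^\top Hs+\tfrac\rho6\|d\|^3,$$
$$\nabla f(z+d)=(g+Hs,\nabla_yf(z))+(e_x,e_y),\qquad\|(e_x,e_y)\|\le\tfrac\rho2\|d\|^2.$$
By strong concavity, $P(x+s)\le f(z+d)+(\eta+\frac\rho2\|d\|^2)^2/(2\mu)$. Together with $f(z)\le P(x)$, this proves (4.4).

Write $z+d=z^++(0,h)$. Strong concavity gives
$$\mu\|h\|\le\|\nabla_yf(z+d)-\nabla_yf(z^+)\|\le E.$$
Therefore $\|g^+-g-Hs\|\le\|e_x\|+\ell\|h\|\le\frac\rho2\|d\|^2+\kappa E$, which proves (4.5).

Finally, expansion at $z^+$ gives
$$\nabla f(z+d)=\nabla f(z^+)+\big((J^+)^\top B^+h,\,-B^+h\big)+(e_x',e_y'),\qquad\|(e_x',e_y')\|\le\frac{\rho E^2}{2\mu^2}.$$
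Then (4.6) holds with $a=e_x-e_x'$ and $b=-B^+h=\nabla_yf(z+d)-\nabla_yf(z^+)-e_y'$. ∎

Let $J_t=J(x_t,y_t)$ and $d_t=(s_t,J_ts_t)$, and define
$$D_t=-g_t^\top s_t-\tfrac12s_t^\top H_ts_t,\qquad K_t=\max\Big\{\frac{2\kappa}{\lambda_t},\frac1\mu\Big\},\qquad\delta=\frac{\epsilon^2}{\phi_p(\epsilon)}=\frac{\epsilon^{3/2}}{12\kappa^p\sqrt\rho},\qquad w_t=\frac{D_t}\delta.$$

**Lemma 4.2.** For every step taken by Algorithm 1, $D_t\ge0$ and
$$\|d_t\|^2\le2K_tD_t,\qquad P(x_{t+1})\le P(x_t)-\tfrac12D_t+3K_t\eta^2.\tag{4.7}$$
If $k$ divides $t$, then also
$$\|g_t+H_ts_t\|\le\big(\tfrac1{16}+8w_t\big)G_t,\qquad\text{and}\qquad w_t\ge\tfrac12\ \text{ whenever }\nu_t>0.\tag{4.8}$$

*Proof.* We drop the index $t$. Let $q=-g^\top s$. By (4.2),
$$q\ge0,\qquad s^\top Hs\le q,\qquad2D=q+(\lambda+\nu)\|s\|^2.$$
The radius constraint shows that $q$ and $\lambda\|s\|^2$ are both at most $G^2/\lambda$. By (4.3),
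$$\|d\|^2\le2\kappa\|s\|^2+q/\mu\le K(\lambda\|s\|^2+q)\le2K\min\{D,G^2/\lambda\}.$$
This proves the first inequality in (4.7). For the second, the definition of $\phi_p$ leaves two cases.

*Case 1: $\lambda\ge32\rho^2G^2/\mu^3$.* Put $\theta=K\rho\|d\|$. Since also $\lambda\ge12\kappa^{3/4}\sqrt{\rho G}$,
$$\theta^2\le\frac{2K^3\rho^2G^2}\lambda=\max\Big\{\frac{16\kappa^3\rho^2G^2}{\lambda^4},\frac{2\rho^2G^2}{\mu^3\lambda}\Big\}\le\frac1{16}.$$
Using $\|d\|^2\le2KD$ and $1/\mu\le K$, we obtain
$$\frac\rho6\|d\|^3\le\frac{\theta D}3\le\frac D{12},\qquad\frac{\rho^2}{4\mu}\|d\|^4\le\frac{\theta^2D}2\le\frac D{32},\qquad\eta\|d\|\le\frac D4+2K\eta^2.$$
Substituting into (4.4) gives the claim.

*Case 2: $\lambda\ge8\kappa\ell$.* By the $L_1$-smoothness of $P$ and $H\succeq-\ell I$,
$$P(x+s)-P(x)\le-D+\kappa\eta\|s\|+\kappa\ell\|s\|^2\le-D+2\kappa\ell\|s\|^2+\frac{\eta^2}{4\mu}.$$
The claim follows because $2\kappa\ell\|s\|^2\le\lambda\|s\|^2/4\le D/2$.

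Now let $k$ divide $t$, so that $G^2/\lambda\ge\delta$. By (4.2), $\|g+Hs\|=(\lambda+\nu)\|s\|$. If $\nu=0$, this is at most $\sqrt{2\lambda D}\le\sqrt{2w}\,G\le(\frac1{16}+8w)G$. If $\nu>0$, then $\|s\|=G/\lambda$. Hence $(\lambda+\nu)\|s\|\le2D/\|s\|\le2wG$ and $2D\ge G^2/\lambda\ge\delta$. ∎

The next lemma charges any growth of the gradient to the decrease of $P$. This keeps the logarithm additive.

**Lemma 4.3.** Suppose that, at every multiple $t$ of $k$ at which Algorithm 1 does not stop,
$$\|g_{t+k}\|\le\tfrac12\exp\big(256(w_t+\dots+w_{t+k-1})\big)\,G_t.\tag{4.9}$$
Then the algorithm stops at an index
$$T\le36000\,\mathcal N_p+4\log_2\big(1+\sqrt{2L_1\Delta}/\epsilon\big)+4,\tag{4.10}$$
and its output satisfies $\|\nabla P(x_T)\|\le1.005\epsilon$ and $\nabla^2P(x_T)\succeq-(12\kappa^p\sqrt{\rho\epsilon}+\kappa\rho\epsilon/\mu)I$.

*Proof.* Suppose the algorithm does not stop at $0,k,\dots,(N-1)k$. Let $T=Nk$ and $W=\sum_{t<T}w_t$. Since $\lambda_t\ge\phi_p(\epsilon)$ and $\sqrt{\rho\epsilon}\le\mu$,
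$$\frac{K_t\eta^2}\delta\le\max\Big\{2\kappa,\frac{\phi_p(\epsilon)}\mu\Big\}\frac{\eta^2}{\epsilon^2}\le\frac{12\kappa^{3/2}}{(200\kappa)^2}\le\frac3{40000}.$$
Summing (4.7) therefore gives $W\le2\Delta/\delta+T/2000$.

Call an index $j\in\{1,\dots,N\}$ *small* if $\|g_{jk}\|\le\epsilon$. If $j<N$ is small, the stopping test failed at $jk$, so $\nu_{jk}>0$ and $w_{jk}\ge\frac12$. There are thus at most $1+2W$ small indices.

For a small index, $G_{jk}=\epsilon\le G_{(j-1)k}$. For any other index, (4.9) bounds $G_{jk}/G_{(j-1)k}$. Multiplying these bounds,
$$\epsilon\le G_T\le2^{-(N-1-2W)}e^{256W}G_0.$$
So $N\le1+\log_2(G_0/\epsilon)+372W$. Using $T\le2N$ and the bound on $W$, we get
$$T\le4+4\log_2(G_0/\epsilon)+3000\Delta/\delta.$$
Since $\Delta/\delta=12\mathcal N_p$ and $G_0\le\epsilon+\|\nabla P(x_0)\|\le\epsilon+\sqrt{2L_1\Delta}$, this proves termination and (4.10).

At termination, $\|g_T\|\le\epsilon$, and $H_T\succeq-\phi_p(\epsilon)I$ by (4.2). The errors in $g_T$ and $H_T$ are at most $\kappa\eta=\epsilon/200$ and $L_H\eta/\mu\le\kappa\rho\epsilon/\mu$. ∎

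**Theorem 4.1.** Suppose that Assumption 2.1 holds and $\epsilon\le\mu^2/\rho$. Run Algorithm 1 with $k=1$ and $p\in[1,\frac32]$. It stops at an index $T$ satisfying (4.10), and
$$\|\nabla P(x_T)\|\le1.005\epsilon,\qquad\nabla^2P(x_T)\succeq-13\kappa^p\sqrt{\rho\epsilon}\,I.\tag{4.11}$$

*Proof.* Since $p\ge1$, we have $K_t\le(\rho\epsilon)^{-1/2}$. By (4.7), $\kappa\rho\|d_t\|^2\le2\kappa\rho K_t\delta w_t\le w_t\epsilon/6$. Then (4.5) and (4.8) give
$$\|g_{t+1}\|\le\Big(\frac1{16}+8w_t+\frac1{100}+\frac{w_t}6\Big)G_t\le\frac12e^{256w_t}G_t.$$
Apply Lemma 4.3, noting that $\kappa\rho\epsilon/\mu\le\kappa\sqrt{\rho\epsilon}$. ∎

**Remark 4.1.** For $p=1$, Theorem 4.1 matches Theorem 3.1 up to an absolute constant and the additive logarithm. It improves both the iteration bound and the curvature tolerance of [1] by a factor of order $\sqrt\kappa$. For $p=\frac32$ and $\|g_t\|\ge\epsilon$, (4.1) shows that the step is that of GRTR with $\sigma=1/r=12\kappa^{3/2}\sqrt\rho$. The bound then matches Theorem 2.1 in the same sense.

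### 4.2 Alternating between two rules

When the steps on the instance (3.6) are long, the gradient points mostly in the stiff direction. A single heavily regularized step would remove that component, but a memoryless rule cannot recognize when to take one. We show that it suffices to take one at every other iteration.

**Theorem 4.2.** Suppose that Assumption 2.1 holds and $\epsilon\le\mu^2/(\rho\sqrt\kappa)$. Run Algorithm 1 with $k=2$ and $p=\frac34$. Then (4.10) and (4.11) hold with $p=\frac34$.

*Proof.* Here $\kappa\rho\epsilon/\mu\le\kappa^{3/4}\sqrt{\rho\epsilon}$, so by Lemma 4.3 it suffices to verify (4.9). Let $t$ be an even index at which the algorithm does not stop. Put $w=w_t+w_{t+1}$ and $Q=e^{128w}$.

The bound on $\epsilon$ gives $1/\mu\le\kappa^{-1/4}(\rho\epsilon)^{-1/2}$. Hence $K_t\le\frac14\kappa^{1/4}(\rho\epsilon)^{-1/2}$. Also $K_{t+1}=1/\mu$, because $\lambda_{t+1}\ge2\ell$. By (4.7),
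$$\rho\|d_t\|^2\le\frac{w\epsilon}{24\sqrt\kappa},\qquad\kappa\rho\|d_{t+1}\|^2\le\frac{w\epsilon}6.\tag{4.12}$$

*The even step.* Apply (4.6) to step $t$. By (4.12), $E\le(1+w)\epsilon/(48\sqrt\kappa)$, and so $\rho E/(2\mu^2)\le(1+w)/(96\kappa)$. Since $(1+w)^2\le Q$, both $\|a\|$ and $\|b\|$ are at most $Q\epsilon/(40\sqrt\kappa)$. With $v=g_t+H_ts_t+a$, (4.8) gives
$$g_{t+1}=v+J_{t+1}^\top b,\qquad\|v\|\le\frac{QG_t}{14},\qquad\|b\|\le\frac{Q\epsilon}{40\sqrt\kappa}.\tag{4.13}$$
In particular, $G_{t+1}\le\sqrt\kappa\,QG_t$.

*The odd coefficient.* Let $\lambda'=\lambda_{t+1}+\nu_{t+1}$. If $\nu_{t+1}>0$, then $\|s_{t+1}\|=G_{t+1}/\lambda_{t+1}$ and $(\lambda'-\ell)\|s_{t+1}\|\le G_{t+1}$. So $\nu_{t+1}\le\ell$ in all cases. By the two monotonicity properties of $\phi_p$ and (4.1),
$$\phi_{3/4}(G_{t+1})\le\Big(\frac{QG_t}\epsilon\Big)^2\phi_{3/4}(\sqrt\kappa\,\epsilon)\le\Big(\frac{QG_t}\epsilon\Big)^2\,12\kappa^{3/4}\mu\le6\ell\Big(\frac{QG_t}\epsilon\Big)^2.$$
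Therefore
$$2\ell\le\lambda'\le8\ell\,(QG_t/\epsilon)^2.\tag{4.14}$$

*The odd step.* Write $s=s_{t+1}$ and $J=J_{t+1}$. By (4.2), (4.3), (4.13) and $\lambda'\ge2\ell$,
$$\frac{\lambda'}2\|s\|^2+\mu\|Js\|^2\le-g_{t+1}^\top s\le\|v\|\|s\|+\mu\|Js\|^2+\frac{\|b\|^2}{4\mu}.$$
Solving this quadratic inequality and using (4.13) and (4.14),
$$\|g_{t+1}+H_{t+1}s\|=\lambda'\|s\|\le2\|v\|+\|b\|\sqrt{\frac{\lambda'}{2\mu}}\le\Big(\frac Q7+\frac{Q^2}{20}\Big)G_t\le\frac{Q^2}5G_t.$$
Finally, (4.5) and (4.12) give
$$\|g_{t+2}\|\le\frac{Q^2}5G_t+\frac\epsilon{100}+\frac{w\epsilon}6\le\frac12Q^2G_t,$$
which is (4.9). ∎

**Remark 4.2.** When $\lambda_t=2\ell$ and the ball constraint is inactive, the odd step is one Newton step on $\min_xP(x)+\ell\|x-x_t\|^2$. The methods of [5, 6] solve this proximal problem to high accuracy. Theorem 4.2 reaches their exponent for the number of outer iterations. It does not improve their oracle complexity, because Step 2 uses additional gradient evaluations. Its purpose is to show that Theorem 3.1 needs the rule to be the same at every iteration.

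## 5 Conclusions

Under the conditions of Table 1, the exponent $3/2$ of $\kappa$ for GRTR and LMNegCur cannot be improved by tuning their constants. The best exponent over all memoryless rules is exactly $1$, and alternating between two rules gives $3/4$. The lower bounds need at most two primal and two dual variables.

We have not determined the best memoryless rule for $\mu^2/\rho<\epsilon\le\ell\mu/\rho$, where Theorem 3.1 holds but Theorem 4.1 does not apply. It also remains open whether Theorem 3.1 extends to adaptive methods that never increase their regularization after a successful step.

## References

[1] J.-L. Wang, Z. Xu. Gradient norm regularization second-order algorithms for solving nonconvex-strongly concave minimax problems. arXiv:2411.15769, 2024.

[2] L. Luo, Y. Li, C. Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. NeurIPS, 2022.

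[3] Z. Chen, Z. Hu, Q. Li, Z. Wang, Y. Zhou. A cubic regularization approach for finding local minimax points in nonconvex minimax optimization. Transactions on Machine Learning Research, 2023.

[4] T. Yao, Z. Xu. Two trust region type algorithms for solving nonconvex-strongly concave minimax problems. Preprint, 2024.

[5] Q. Zhou, L. Chen, L. Luo, C. Liu. Envelope cubic regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2610.20345, 2026.

[6] F. Zhang, H. Zhang, W. Wu, C. Zhang, C. Zheng, C. Fang, H. Li, Z. Lin. Matching full-Hessian oracle complexity for nonconvex–strongly-concave minimax optimization. arXiv:2610.16771, 2026.

[7] K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. SIAM Journal on Optimization 33, 2023.

[8] Y. Jiang, C. He, C. Zhang, D. Ge, B. Jiang, Y. Ye. Beyond nonconvexity: a universal trust-region method with new analyses. arXiv:2311.11489, 2023.

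[9] S. Gratton, S. Jerad, Ph. L. Toint. Yet another fast variant of Newton's method for nonconvex optimization. arXiv:2302.10065, 2023.

[10] Y. Zhou, J. Xu, B. Li, C. Bao, C. Ding, J. Zhu. A regularized Newton method for nonconvex optimization with global and local complexity guarantees. arXiv:2502.04799, 2025.

[11] C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM Journal on Optimization 20, 2010.

[12] Y. Jiang, N. Marumo, B. Jiang, A. Takeda. The price of adaptivity for trust region methods in nonconvex optimization. arXiv:2612.08428, 2026.

[13] J. Nocedal, S. J. Wright. Numerical Optimization, 2nd edition. Springer, 2006.
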